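\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assum}{Assumption}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dist}{\mathrm{dist}}

\title{Momentum Cannot Accelerate Prox-SpiderBoost:\\ Tight Lower Bounds for Regularized Quadratic Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prox-SpiderBoost finds an $\epsilon$-stationary point of a regularized sum of $n$ smooth functions with $\mathcal O(n+\sqrt n\,\epsilon^{-2})$ component gradients. Without a regularizer, momentum improves this rate as soon as the Hessians are Lipschitz, and improves it much more for quadratics. We prove that a nonsmooth regularizer removes this gain entirely. Over the nonnegative orthant or the unit box, every randomized algorithm needs $\Omega(n+\sqrt n\,\epsilon^{-2})$ gradients or Hessian--vector products, even if every component is quadratic. Linear convergence cannot be accelerated either. Under the Polyak--\L ojasiewicz condition with condition number $\kappa\gtrsim\sqrt n$, the complexity of the same problems is $\Theta(\sqrt n\,\kappa\log(1/\epsilon))$. For $n=1$, this says that projected gradient descent is optimal for well-posed nonconvex quadratic programs. Both bounds extend to the $\ell_1$ norm and to every nonsmooth piecewise linear separable convex regularizer, with components that are quadratic up to a known term whose higher derivatives are arbitrarily small. The regularizer is fixed and known to the algorithm, the dimension is polynomial, and the hard instances have a unique stationary point. The proof plants a chain of sparse vectors in Gaussian noise that hides them from matrix--vector queries but is negligible on the feasible set.
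\end{abstract}

\section{Introduction}

This paper concerns the composite finite-sum problem
\begin{align}
\min_{x\in\R^d}\ \Psi(x):=f(x)+h(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{Q}
\end{align}
in which each $f_i$ has an $L$-Lipschitz gradient and $h$ is a convex, nonsmooth regularizer. Cost is measured in calls to the stochastic first-order oracle (SFO), each of which evaluates one component. Building on SARAH \cite{sarah} and SPIDER \cite{spider}, Wang, Ji, Zhou, Liang and Tarokh \cite{boost} showed that Prox-SpiderBoost reaches an $\epsilon$-stationary point with $\mathcal O(n+\sqrt nL\Delta\epsilon^{-2})$ calls, where $\Delta$ bounds the initial gap. They also proposed a momentum variant. It was much faster in their experiments on $\ell_1$-regularized regression, but its guarantee has the same order.

It is natural to ask whether some momentum scheme has a better guarantee on such problems. Three gaps in the existing theory leave room for one.

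First, the optimality of Prox-SpiderBoost is inherited from lower bounds for $h=0$ \cite{spider,peng}, whose instances have Hessians that vary faster and faster as $\epsilon\to0$. Regression losses are much smoother than that. For $h=0$ and a fixed Lipschitz constant of the Hessians, acceleration gives $\widetilde{\mathcal O}(n\epsilon^{-3/2}+n^{3/4}\epsilon^{-7/4})$ \cite{fastcubic}, which improves the dependence on both $n$ and $\epsilon$ at high accuracy.
\begin{itemize}
\item {\em We show that with a standard nonsmooth regularizer, no amount of smoothness improves either exponent. The SFO complexity is $\Theta(n+\sqrt nL\Delta\epsilon^{-2})$ already for quadratic components on the orthant or the box, and for nearly quadratic components with the $\ell_1$ norm (Theorem~\ref{thm:main}).}
\end{itemize}

Second, momentum is most effective when convergence is linear. If $h=0$, a quadratic that satisfies the Polyak--\L ojasiewicz (PL) condition is convex, and momentum replaces the condition number $\kappa$ by $\sqrt\kappa$. The known obstructions to acceleration under the PL condition \cite{yue,bai,peng} therefore use functions that are far from quadratic. They say nothing about quadratic programs, the classical setting for linear convergence of projection methods \cite{luotseng}.
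\begin{itemize}
\item {\em We show that the SFO complexity of the same regularized problems under the PL condition is $\Theta(\sqrt n\,\kappa\log(1/\epsilon))$ for $\kappa\gtrsim\sqrt n$ (Theorem~\ref{thm:pl}). To our knowledge, this is new even for $n=1$.}
\end{itemize}

Third, the regularizer is known in practice, and an algorithm may exploit its coordinate structure. The usual lower-bound technique hides a chain by a random rotation and blocks small overlaps by flat gates. A rotation would change $h$, and a quadratic has no flat gates.
\begin{itemize}
\item {\em We give a construction that needs neither. It applies to all randomized algorithms with full knowledge of $h$ and works in polynomial dimension. It also shows that the iteration count of Prox-SpiderBoost cannot be reduced by any polynomial batch size (Theorem~\ref{thm:rounds}).}
\end{itemize}

\begin{table}[t]
\centering
\caption{SFO complexity for fixed $L$ and $\Delta$. The last column assumes $\kappa\gtrsim\sqrt n$.}\label{tab}
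\vspace{2mm}
\resizebox{\textwidth}{!}{
\begin{tabular}{lllll}\toprule
Result & Regularizer & Components & Stationarity & PL condition\\\midrule
Prox-SpiderBoost \cite{boost} & any & $L$-smooth & $\mathcal O(n+\sqrt n\epsilon^{-2})$ & $\mathcal O(\sqrt n\kappa\log\frac1\epsilon)$, with restarts\\
FastCubic \cite{fastcubic} & $h=0$ & Lipschitz Hessian & $\widetilde{\mathcal O}(n\epsilon^{-3/2}+n^{3/4}\epsilon^{-7/4})$ & --\\\midrule
Randomized \cite{peng} & $h=0$ & $L$-smooth & $\Omega(n+\sqrt n\epsilon^{-2})$ & $\Omega(\sqrt n\kappa\log\frac1\epsilon)$\\
Deterministic, $n=1$ \cite{barrier} & proximal oracle & higher-order smooth & $\Omega(\epsilon^{-2})$ & --\\
Randomized (this work) & orthant, box & quadratic & $\Omega(n+\sqrt n\epsilon^{-2})$ & $\Omega(\sqrt n\kappa\log\frac1\epsilon)$\\
Randomized (this work) & $\ell_1$, hinge & nearly quadratic & $\Omega(n+\sqrt n\epsilon^{-2})$ & $\Omega(\sqrt n\kappa\log\frac1\epsilon)$\\\bottomrule
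\end{tabular}}
\end{table}

\subsection{Related Work}

{\bf Lower bounds for smooth finite sums:} The rate $\sqrt n\epsilon^{-2}$ was shown to be necessary under averaged smoothness in \cite{spider,zhougu}. Peng, Tang and Jia \cite{peng} proved it under individual smoothness for all randomized algorithms, together with the PL bound in Table~\ref{tab}. We borrow their calibration, in which the average has curvature $L/\sqrt n$ and each stage of a chain costs $\Omega(n)$ queries. Geometrically decaying stage weights for PL instances appear in \cite{yue,peng}. Our theorems show that the rates of \cite{peng} persist for quadratics once a regularizer is present.

{\bf Momentum under higher-order smoothness:} For $h=0$ and $n=1$, the rate $\epsilon^{-7/4}$ \cite{guilty,lilin} is optimal for Lipschitz Hessians \cite{dzhou,zhang}. The finite-sum rate $n^{3/4}\epsilon^{-7/4}$ is nearly optimal at high accuracy under averaged smoothness \cite{qzhou}. The closest work on composite problems is the preprint \cite{barrier}, which establishes an $\Omega(\epsilon^{-2})$ barrier despite higher-order smoothness. It considers a single objective, deterministic algorithms, and proximal or projection oracles. That qualitative conclusion is due to \cite{barrier}. Our contributions are the factor $\sqrt n$, the PL bound, and their validity for quadratics, fixed known regularizers and randomized algorithms. For bound constraints, \cite{xiewright} obtains $\widetilde{\mathcal O}(\epsilon^{-7/4})$ for a different notion of approximate stationarity. By Theorem~\ref{thm:main}, this rate is impossible for the gradient mapping.

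{\bf Planted matrices and adaptive queries:} Simchowitz, El Alaoui and Recht \cite{ser} bound matrix--vector complexity by tracking the overlap of the queries with a planted spike. The comparison of first-order methods with a Gaussian channel underlies the lower bounds of \cite{cmw}. We use both ideas. Our change of measure for adaptive scalar observations follows \cite{shtarkov,dwork}, and our landscape analysis is a form of restricted strong convexity \cite{loh}.

\section{Lower Bound for Nonconvex Composite Optimization}

\subsection{Preliminaries on Proximal Mapping and Oracle Model}

Norms are Euclidean or operator norms unless marked otherwise, and $x(k)$ is the $k$th coordinate of $x$. Write $\Psi^*=\inf\Psi$ and $\partial\Psi=\nabla f+\partial h$. Stationarity is measured by the gradient mapping
\[
G_\eta(x):=\frac1\eta\big(x-\prox_{\eta h}(x-\eta\nabla f(x))\big),\qquad G:=G_{1/L}.
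\]
\begin{fact}[see {\cite[Chapter 10]{beck}}]\label{fact:G}
For $0<\eta\le1/L$, we have $\|G(x)\|\le\|G_\eta(x)\|\le\dist(0,\partial\Psi(x))$. The point $x^+=x-G(x)/L$ satisfies $\dist(0,\partial\Psi(x^+))\le2\|G(x)\|$.
\end{fact}
Thus a lower bound for $G$ applies to all the usual measures. The upper bound that we match is the following.
\begin{fact}[{\cite[Theorem 2 and its proof]{boost}}]\label{fact:boost}
Started at $x^0$, Prox-SpiderBoost with $K$ iterations makes $\mathcal O(n+\sqrt nK)$ SFO calls and returns $\hat x$ with $\E\|G_{1/(2L)}(\hat x)\|^2\le40L(\Psi(x^0)-\Psi^*)/K$.
\end{fact}

An algorithm knows $h$, the starting point $x^0$ and all parameters. A query names an index $i$ and any $x\in\R^d$. It returns either $(f_i(x),\nabla f_i(x))$ or a product $\nabla^2f_i(x)y$ with a chosen vector $y$. The queries and the output $\hat x$ are arbitrary measurable functions of private randomness and earlier answers. Computation, including proximal steps, is free. We say that the algorithm \emph{fails} on an instance if $\Prob(\|G(\hat x)\|\le\epsilon)\le1/4$.

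\subsection{Oracle Complexity}

Our regularizers are the following.
\begin{assum}\label{as:h}
We have $h(x)=\sum_{k=1}^d\phi(x(k))$ for a fixed closed convex $\phi:\R\to\R\cup\{+\infty\}$. The function $\phi$ is affine on an interval of positive length, and it is not differentiable at an endpoint $t_0$ of this interval. The starting point is $x^0=t_0\mathbf 1$.
\end{assum}
We allow $t_0$ to be an endpoint of $\mathrm{dom}\,\phi$, and then call $h$ a \emph{constraint}. Examples with $x^0=0$ are the indicators of $[0,\infty)^d$ and $[0,1]^d$, and $\gamma\|x\|_1$ for any fixed $\gamma>0$.

A nonconvex quadratic plus $\gamma\|x\|_1$ is unbounded below. For such regularizers, a non-quadratic term is unavoidable, and we make it as harmless as possible. Fix any integer $p\ge3$ and any $\rho>0$.
\begin{assum}\label{as:f}
Each $\nabla f_i$ is $L$-Lipschitz, and $\Psi(x^0)-\Psi^*\le\Delta$. Moreover:
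\begin{enumerate}
\item If $h$ is a constraint, each $f_i$ is a polynomial of degree at most two.
\item Otherwise, each $f_i$ is such a polynomial plus a common $C^\infty$ function. This function is known to the algorithm, and its derivatives of orders $3,\dots,p$ have norm at most $\rho$.
\end{enumerate}
\end{assum}

Below, $c$ and $C$ are positive absolute constants whose values may change. The threshold $d_0$ is bounded by a polynomial in the numerical parameters and their reciprocals, with coefficients depending on $\phi$ and $p$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:h} hold, and let $n\ge1$, $L\Delta\ge C\epsilon^2$ and $d\ge d_0$. Every randomized algorithm that makes at most
\[
c\Big(n+\frac{\sqrt n\,L\Delta}{\epsilon^2}\Big)
\]
queries fails on some instance satisfying Assumption~\ref{as:f}. The instance has a unique stationary point and satisfies $\nabla^2f\succeq-(L/\sqrt n)I$.
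\end{theorem}

Together with Fact~\ref{fact:boost}, Theorem~\ref{thm:main} determines the complexity up to an absolute constant. For the orthant, one can take $d_0=\mathcal O(K^2\log K)$ with $K=L\Delta/\epsilon^2$. Hence even polylogarithmic dependence on the dimension does not permit a better exponent.

The curvature bound in the theorem identifies when acceleration is possible. If $\nabla^2f\succeq-\mu I$, accelerated proximal point methods need $\widetilde{\mathcal O}((n\mu+n^{3/4}\sqrt{L\mu})\Delta\epsilon^{-2})$ calls for small $\epsilon$ \cite{natasha,katx}. Up to logarithms, this beats Prox-SpiderBoost when $\mu<L/\sqrt n$. Theorem~\ref{thm:main} shows that no method beats it when $\mu\ge L/\sqrt n$, however smooth the losses are.

\section{Lower Bound under the Polyak--\L ojasiewicz Condition}

We use the subdifferential form of the condition (see \cite{karimi}).
\begin{definition}\label{def:pl}
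The function $\Psi$ is $\tau$-PL if $\Psi(x)-\Psi^*\le\tau\|g\|^2$ for all $x$ and all $g\in\partial\Psi(x)$. Its condition number is $\kappa=L\tau$.
\end{definition}
The version in \cite{boost} has $G_\eta(x)$ in place of $g$. That version excludes $\Psi(x)=|x|$ even near the origin, so Definition~\ref{def:pl} is the appropriate one when the solution lies at a kink.

\begin{theorem}\label{thm:pl}
Let Assumption~\ref{as:h} hold, and let $n\ge1$, $L\tau\ge C\sqrt n$, $\Delta\ge C\tau\epsilon^2$ and $d\ge d_0$. Every randomized algorithm that makes at most
\[
c\,\sqrt n\,L\tau\log\frac{\Delta}{\tau\epsilon^2}
\]
queries fails on some $\tau$-PL instance satisfying Assumption~\ref{as:f}. The instance has a unique stationary point. Conversely, on every $\tau$-PL instance of {\rm(Q)} with gap at most $\Delta$, restarted Prox-SpiderBoost attains $\|G(\hat x)\|\le\epsilon$ with probability at least $7/8$ using this order of queries.
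\end{theorem}

The upper bound is a standard restart argument, and the content of the theorem is the lower bound. For $n=1$, it separates two problems sharply. A PL quadratic on $\R^d$ can be minimized with $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ matrix--vector products. On the orthant, $\Omega(\kappa\log(1/\epsilon))$ are needed.

The bound also applies to function values. If an algorithm reaches $\Psi-\Psi^*\le\delta$ with probability $1/2$, then by Fact~\ref{fact:boost}, another $\mathcal O(\sqrt n\kappa)$ queries give $\|G\|^2\le\delta/\tau$ with probability at least $7/16$. So it needs $\Omega(\sqrt n\kappa\log(\Delta/\delta))$ queries for $\delta\le c\Delta$.

\section{The Hard Instance and Iteration Complexity}

\subsection{Instance Design}\label{sec:design}

Let $M$ be a large absolute constant and $m=MN$. Split the coordinates of $\R^m$ into $N$ groups of size $M$. Let $u\in\{0,1\}^m$ have exactly one nonzero entry in each group, placed uniformly and independently. Put
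\[
v=u/\sqrt N,\qquad a=\mathbf 1/\sqrt N,\qquad\text{so that}\quad\|v\|=\inner av=1,\quad\|a\|^2=M.
\]
Let $v_1,\dots,v_T$ be independent copies of $v$. For $1\le i\le n$ and $2\le j\le T$, let $W_{i,j}$ be independent $m\times m$ matrices with i.i.d.\ $N(0,1/m)$ entries, and set
\[
C_{i,j}=4v_jv_{j-1}^\top+32\sqrt n\,W_{i,j}.
\]
Given $H\ge2$, define weights $w_j=(1-1/H)^{j-1}$. For $x=(x_1,\dots,x_T)\in(\R^m)^T$, let
\begin{align}\label{eq:F}
F_i(x)=\sum_{j=1}^T\Big[\tfrac12\|x_j\|^2+32\big(\inner a{x_j}-w_j\big)^2\Big]-4\inner{v_1}{x_1}-\sum_{j=2}^Tx_j^\top C_{i,j}x_{j-1}.
\end{align}
The average $F$ has the same form, with couplings $C_j=4v_jv_{j-1}^\top+E_j$. Each $E_j=32n^{-1/2}\sum_iW_{i,j}$ is distributed as $32W_{1,j}$.

The noise plays two roles. On the orthant, the second term of \eqref{eq:F} controls the $\ell_1$ norm of each block, and on vectors of small $\ell_1$ norm the noise is negligible. Hence, at a stationary point, alignment of $x_{j-1}$ with $v_{j-1}$ forces alignment of $x_j$ with $v_j$.

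For matrix--vector queries, however, the noise is stronger than the spike even after all components are averaged. An algorithm can therefore learn $v_j$ only after it has learned a neighbor. Since a single component is $\sqrt n$ times noisier than the average, each such step costs $\Omega(n)$ queries.

\subsection{Iteration Complexity and Other Regularizers}

A \emph{round} is a batch of queries chosen before any of them is answered. One iteration of Prox-SpiderBoost is one round.
\begin{theorem}\label{thm:rounds}
Let $Q\ge1$, and allow $d_0$ to depend polynomially on $Q$. Under the hypotheses of Theorem~\ref{thm:main}, every algorithm with at most $Q$ queries in at most $cL\Delta\epsilon^{-2}$ rounds fails on some instance satisfying Assumption~\ref{as:f}. Under the hypotheses of Theorem~\ref{thm:pl}, the same holds for $\tau$-PL instances and $cL\tau\log(\Delta/(\tau\epsilon^2))$ rounds.
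\end{theorem}
So the iteration counts of Prox-SpiderBoost are optimal as well, even among methods that compute polynomially many full gradients per iteration. The bounds also pass to common non-separable regularizers.
\begin{coro}\label{coro}
Theorems~\ref{thm:main}--\ref{thm:rounds} hold with $x^0=0$ for the group lasso penalty with groups of a fixed size and for the nuclear norm on square matrices. They hold with quadratic components for the indicator of the positive semidefinite cone.
\end{coro}

\section{Conclusion}

With a standard nonsmooth regularizer, quadratic and nearly quadratic finite sums are as hard as general smooth ones, in both the sublinear and the linear regime. The gains from momentum observed in \cite{boost} must therefore come from constant factors or from structure other than smoothness and the PL condition, such as near-convexity. We have not optimized constants. We also have not determined the complexity for $\mu\ll L/\sqrt n$, for $\kappa\ll\sqrt n$, or in the online setting.

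\newpage
\appendix
\noindent{\Large\textbf{Technical Proofs}}

\section{Analysis of the Hard Instance}

We first prove a general theorem for a normalized problem. Appendix~\ref{app:B} derives all the results of the main text from it.

Set $\theta=10^{-6}$, let $M\ge256$ be the constant from Lemma~\ref{lem:noise} below, and put $\Lambda=64M+201$. Call a closed convex function $\psi:\R\to[0,\infty]$ \emph{$\Gamma$-sharp} if
\[
\psi=0\ \text{ on }[0,\Gamma],\qquad\psi(t)\ge\Gamma|t|\ \text{ for }t<0.
\]
Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The normalized problem on $\R^{Tm}$ has starting point $0$ and
\begin{align}\label{eq:normalized}
f_i=F_i+\omega,\qquad h(x)=\sum_k\psi(x(k)),\qquad\omega(x)=\Lambda\|x\|^2\chi(\|x\|/R).
\end{align}
If $\psi=+\infty$ on $(-\infty,0)$, we take $\omega=0$ instead.

For $k\ge2$, we have $\|\nabla^k\omega\|\le A_kR^{2-k}$, where $A_k$ depends only on $k$. Indeed, scaling reduces this to $R=1$. Then $\omega$ is smooth, radial, and quadratic outside a ball, and its derivatives along a line depend only on a plane containing that line and the origin.

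A \emph{phase} is a sequence of consecutive rounds in which the rounds after the first contain at most $16n/M$ queries in total. An algorithm \emph{has at most $\Phi$ phases} if every run can be split into at most $\Phi$ phases. This holds if it has at most $\Phi$ rounds. It also holds if it makes at most $16n\Phi/M$ queries one at a time, since a phase may contain $1+\lfloor16n/M\rfloor$ such queries.

\begin{theorem}\label{thm:general}
There is an absolute constant $C_0\ge2$ with the following property. Let $T,H\ge2$, $R\ge C_0\sqrt H$ and $N\ge C_0(Q+1)\log(nT(Q+2))$, and let $\psi$ be $C_0R$-sharp. Write $G$ for the gradient mapping of \eqref{eq:normalized} with stepsize $1/(C_0\sqrt n)$. There is an event $\mathcal G$ of probability at least $0.9$, depending only on the instance, on which:
\begin{enumerate}
\item[(a)] $\|\nabla^2f_i\|\le C_0\sqrt n$, $\|\nabla^2f\|\le C_0$ and $\Psi(0)-\Psi^*\le C_0H$;
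\item[(b)] $\Psi$ has a minimizer $x^*$, and $\|x-x^*\|\le C_0\sqrt H\,\|G(x)\|$ for all $x$.
\end{enumerate}
Moreover, every algorithm with at most $Q$ queries and at most $T-2$ phases satisfies
\[
\Prob\big(\mathcal G\ \text{and}\ \|G(\hat x)\|\le\theta w_T/2\big)\le0.1.
\]
\end{theorem}

\subsection{Auxiliary Lemmas on the Landscape}

On $\R^m$, define the norm
\[
\|y\|_\star^2=\|y\|^2+64\|y\|_1^2/N.
\]
Note that $|\inner{v_j}y|\le\|y\|_\star/8$. For $y\ge0$, we also have $\|y\|_\star^2=\|y\|^2+64\inner ay^2$.

\begin{lemma}\label{lem:noise}
There is an absolute constant $M\ge256$ such that the following holds. If $W$ is $m\times m$ with i.i.d.\ $N(0,1/m)$ entries, then with probability at least $1-2e^{-N}$ we have $\|W\|\le3$ and
\[
32|y^\top Wy'|\le\theta\|y\|_\star\|y'\|_\star\qquad\text{for all }y,y'.
\]
\end{lemma}
\begin{proof}
A $k\times k$ standard Gaussian matrix has norm greater than $2\sqrt k+t$ with probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{ds}. So $\|W\|\le3$ except with probability $e^{-m/2}\le e^{-N}$.

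Let $k=BN$ for an integer $B\le M$. Take $t^2=6k\log(em/k)$ and a union bound over the at most $(em/k)^{2k}$ submatrices of size $k\times k$. Except with probability $e^{-k}\le e^{-N}$, all these submatrices of $W$ have norm at most
\[
\sigma=\sqrt{B/M}\,\big(2+\sqrt{6\log(eM/B)}\big).
\]
Write $y=y^\sharp+y^\flat$, where $y^\sharp$ keeps the $k$ entries of largest magnitude. Then $\|y^\flat\|^2\le\|y\|_1^2/k\le\|y\|_\star^2/B$. Splitting $y'$ in the same way gives
\[
|y^\top Wy'|\le(\sigma+6/\sqrt B)\|y\|_\star\|y'\|_\star.
\]
Choose $B$ with $6/\sqrt B\le\theta/64$, and then $M$ with $\sigma\le\theta/64$.
\end{proof}

Let $\mathcal G$ be the event that each $E_j/32$ satisfies the conclusion of Lemma~\ref{lem:noise} and that $\|W_{i,j}\|\le3$ for all $i,j$. Its probability is at least $1-2Te^{-N}-nTe^{-m/2}\ge0.9$. On $\mathcal G$,
\begin{align}\label{eq:coupling}
|y^\top E_jy'|\le\theta\|y\|_\star\|y'\|_\star,\qquad|y^\top C_jy'|\le\big(\tfrac4{64}+\theta\big)\|y\|_\star\|y'\|_\star\le\tfrac18\|y\|_\star\|y'\|_\star.
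\end{align}
The next lemma describes all approximate stationary points on the orthant. For $x\ge0$, let $\mathcal N(x)=\{\nu\le0:\inner\nu x=0\}$ be the normal cone. It is a monotone operator.

\begin{lemma}\label{lem:land}
Assume $\mathcal G$. Let $x\ge0$ and $g\in\nabla F(x)+\mathcal N(x)$.
\begin{enumerate}
\item[(i)] If $\|g\|\le\theta w_j$, then $\|x_j-t_jv_j\|\le w_j/20$ for some $t_j\ge w_j$. Moreover, $x_j$ has at most $N/128$ nonzero entries outside the support of $v_j$.
\item[(ii)] If $x^*\ge0$ and $0\in\nabla F(x^*)+\mathcal N(x^*)$, then $\|x-x^*\|\le C\sqrt H\|g\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: sizes of the blocks.} Let $r_j=\|x_j\|_\star$ and $r_0=r_{T+1}=0$. We have $\inner{g_j}{x_j}=\inner{\nabla_jF(x)}{x_j}$, where $\nabla_j$ is the gradient in block $j$. Also $64w_j\inner a{x_j}\le8w_jr_j$ and $4\inner{v_1}{x_1}\le w_1r_1/2$. So \eqref{eq:coupling} gives
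\begin{align}\label{eq:rec}
r_j\le\tfrac18(r_{j-1}+r_{j+1})+9w_j+\|g_j\|.
\end{align}
Let $B=\max_jr_j/(9w_j+\|g\|)$. Since $w_{j-1}\le2w_j$ and $w_{j+1}\le w_j$, we get $B\le3B/8+1$. Hence
\begin{align}\label{eq:size}
r_j\le\tfrac85(9w_j+\|g\|)\qquad\text{for all }j.
\end{align}

\emph{Step 2: proof of (i).} Let $c_j=\inner{v_j}{x_j}\ge0$, with $c_0=1$ and $c_{T+1}=0$. Put
\[
b_j=4(c_{j-1}+c_{j+1}),\qquad\beta=64(\inner a{x_j}-w_j).
\]
For some $\nu\in\mathcal N(x_j)$, the $j$th block of the hypothesis reads
\begin{align}\label{eq:kkt}
x_j+\beta a-b_jv_j+\nu=\zeta,\qquad\zeta:=g_j+E_jx_{j-1}+E_{j+1}^\top x_{j+1},
\end{align}
where terms with indices out of range are omitted.

The indices with $\|g\|\le\theta w_j$ form an initial segment. We proceed by induction along it, with the hypothesis $c_{j-1}\ge w_j/2$, which holds for $j=1$. By \eqref{eq:size}, we have $r_{j-1}\le32w_j$ and $r_j,r_{j+1}\le16w_j$. Therefore
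\begin{align}\label{eq:zeta}
2w_j\le b_j\le24w_j,\qquad|\inner\zeta y|\le49\theta w_j\|y\|_\star\quad\text{for all }y.
\end{align}
Define
\[
t_j=\frac{b_j+64w_j}{65},\qquad z=t_jv_j,\qquad\beta'=64(\inner az-w_j)=\frac{64}{65}(b_j-w_j).
\]
Then $t_j\ge w_j$, $\|z\|_\star=\sqrt{65}\,t_j\le11w_j$ and $\beta'\ge\frac{64}{65}w_j$. Since $t_j+\beta'=b_j$, we have
\[
z+\beta'a-b_jv_j+\nu'=0,\qquad\nu':=-\beta'(a-v_j)\in\mathcal N(z).
\]
Subtract this from \eqref{eq:kkt} and take the inner product with $x_j-z$. Monotonicity and \eqref{eq:zeta} give
\[
\|x_j-z\|^2+64\inner a{x_j-z}^2\le49\theta w_j(16w_j+11w_j)\le(w_j/20)^2.
\]
Thus $\|x_j-z\|\le w_j/20$. It follows that $c_j\ge0.95w_j$, which continues the induction. It also follows that $|\beta-\beta'|\le0.4w_j$, so $\beta\ge w_j/2$.

Now take any $k\le N$ coordinates at which $x_j$ is positive and $v_j$ vanishes. Let $y$ equal $a$ on these coordinates and $0$ elsewhere. By \eqref{eq:kkt}, $\zeta\ge\beta a$ on them, so $\inner\zeta y\ge w_jk/(2N)$. On the other hand, $\|y\|_\star^2\le65k/N$. So \eqref{eq:zeta} gives $k/N\le65(98\theta)^2<1/128$. In particular, $k=N$ is impossible, and the bound applies to the set of all such coordinates.

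\emph{Step 3: proof of (ii).} Let $\delta=x-x^*$. Let $J$ be the largest index in $\{1,\dots,T\}$ with $\|g\|\le\theta w_J$, or $J=0$ if there is none.

Suppose first that $J<T$. Then $w_{J+1}<\|g\|/\theta$, so $\sum_{j>J}w_j^2\le H\|g\|^2/\theta^2$, and \eqref{eq:size} gives $r_J\le C\|g\|$. Taking Euclidean norms over $j>J$ in \eqref{eq:rec} yields
\[
\tfrac34\Big(\sum_{j>J}r_j^2\Big)^{1/2}\le\tfrac18r_J+9\sqrt H\|g\|/\theta+\|g\|.
\]
The same estimates hold for $x^*$, whose residual is zero. Hence
\begin{align}\label{eq:tail}
\sum_{j>J}\|\delta_j\|_\star^2\le CH\|g\|^2.
\end{align}
If $J=T$, then \eqref{eq:tail} is trivial, and we put $\delta_{T+1}=0$.

For $j\le J$, part (i) applies to both $x$ and $x^*$. So $\delta_j$ has at most $N/64$ nonzero entries outside the support of $v_j$. This gives $\|\delta_j\|_\star^2\le66\|\delta_j\|^2$ and $|\inner{a-v_j}{\delta_j}|\le\|\delta_j\|/8$. With $D_j^2=\|\delta_j\|^2+64\inner a{\delta_j}^2$, we obtain $|\inner{v_j}{\delta_j}|\le\sqrt2D_j/8$. By \eqref{eq:coupling},
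\begin{align*}
|\delta_j^\top C_j\delta_{j-1}|&\le(\tfrac18+66\theta)D_jD_{j-1}\le\tfrac14D_jD_{j-1}\qquad(2\le j\le J),\\
|\delta_{J+1}^\top C_{J+1}\delta_J|&\le2\|\delta_{J+1}\|_\star D_J\qquad(1\le J<T).
\end{align*}
Monotonicity of the normal cone in block $j$ gives
\[
\inner{g_j}{\delta_j}\ge D_j^2-\delta_j^\top C_j\delta_{j-1}-\delta_{j+1}^\top C_{j+1}\delta_j.
\]
Sum over $j\le J$ and write $D^2=\sum_{j\le J}D_j^2$. We get $\|g\|D\ge\frac12D^2-2\|\delta_{J+1}\|_\star D$, so $D\le2\|g\|+4\|\delta_{J+1}\|_\star$. Together with \eqref{eq:tail}, this proves (ii).
\end{proof}

\subsection{Auxiliary Lemmas on Adaptive Queries}

Write $P_V$ for the orthogonal projection onto $V$. The next lemma considers one planted vector $v=u/\sqrt N$ in isolation.

\begin{lemma}\label{lem:game}
A randomized player makes a bounded number of adaptive observations of two types, each with fresh noise.
\begin{enumerate}
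\item[(A)] It chooses $\alpha\in\R$ and sees $\alpha u+\xi$, where $\xi\sim N(0,I_m)$. Its choices always satisfy $\sum\alpha^2\le1$.
\item[(B)] It chooses $y$ with $\|y\|\le\sqrt m$ and sees $\inner yv+\xi$, where $\xi\sim N(0,1)$. It does this at most $q$ times.
\end{enumerate}
The player then outputs a subspace $V$ of dimension at most $q$. We have
\[
\Prob\big(\|P_Vv\|>4/\sqrt M\big)\le2(10\sqrt m)^q\,e^{-N/M^2}.
\]
\end{lemma}
\begin{proof}
We first remove the observations of type (B). Let $\varphi$ be the standard normal density, and let $\bar\varphi(z)=\sup_{|t|\le\sqrt m}\varphi(z-t)$. Then $1\le\int\bar\varphi\le1+\sqrt m\le2\sqrt m$. The conditional density of each answer of type (B) is at most $\bar\varphi$. Hence the probability of any event is at most $(2\sqrt m)^q$ times its probability in a modified game, in which these answers are drawn independently from $\bar\varphi/\int\bar\varphi$. In the modified game, they are just private randomness. We work in this game and condition on all private randomness.

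Add a last observation of type (A) so that $\sum_t\alpha_t^2=1$ exactly. Let $z_t=\alpha_tu+\xi_t$ be the answers, and put
\[
Y=\sum_t\alpha_tz_t=u+\sum_t\alpha_t\xi_t.
\]
Given $u$, the sum $\sum_t\alpha_t\xi_t$ is standard Gaussian. Indeed, for every $y$, the process $\exp(\mathrm i\sum_{s\le t}\alpha_s\inner y{\xi_s}+\frac12\|y\|^2\sum_{s\le t}\alpha_s^2)$ is a bounded martingale, and evaluating it at the end gives the characteristic function.

Since $\|u\|^2=N$ is constant, the likelihood of the transcript is proportional to $e^{\inner Yu}$. Under the posterior, the groups are therefore independent. In group $b$, the nonzero entry is at position $k$ with probability $\pi_b(k)\propto e^{Y(k)}$.

Let $\bar v$ be the posterior mean, so that $\|\bar v\|^2=N^{-1}\sum_b\|\pi_b\|^2$. The summands are i.i.d.\ and lie in $[0,1]$. Let $k^*$ be the true position in group $b$, and let $\xi=Y-u$. Then
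\[
\E\|\pi_b\|^2=\E\,\pi_b(k^*)\le e\cdot\E\frac{e^{\xi(k^*)}}{\sum_{k\in b}e^{\xi(k)}}=\frac eM.
\]
By Hoeffding's inequality, $\|\bar v\|\le2/\sqrt M$ except with probability $e^{-2N(4-e)^2/M^2}\le e^{-N/M^2}$.

Now condition on the transcript, which fixes $V$. For a unit vector $y$, the variable $\inner y{v-\bar v}$ is a centered sum of independent terms, one per group. The term of group $b$ has a range of length at most $\sqrt{2/N}$ times the norm of $y$ on that group. By Hoeffding's inequality, the sum exceeds $1/\sqrt M$ with probability at most $e^{-N/M}$. The unit sphere of $V$ has a $\frac12$-net of size at most $5^q$. Hence $\|P_V(v-\bar v)\|\le2/\sqrt M$ except with probability $5^qe^{-N/M}$.

Add the two failure probabilities and multiply by $(2\sqrt m)^q$.
\end{proof}

\begin{lemma}\label{lem:progress}
In the setting of Theorem~\ref{thm:general}, an algorithm with at most $Q$ queries and at most $T-2$ phases satisfies $|\inner{v_T}{\hat x_T}|\le\frac14\|\hat x_T\|$ with probability at least $0.9$.
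\end{lemma}
\begin{proof}
Reveal $v_1$ to the algorithm. Then only the matrices $C_{i,j}$ are unknown. A query to component $i$ can be answered from the products $C_{i,j}x_{j-1}$ and $C_{i,j}^\top x_j$, $2\le j\le T$, for a single vector $x$. This vector is the query point, or the direction in the case of a Hessian--vector product. We give the algorithm all these products, and we regard its output as one last, unanswered round.

Let $V_{i,k}(t)$ be the span of the $k$th blocks of the vectors sent to component $i$ in rounds $1,\dots,t$. Let $V_k(t)=\sum_iV_{i,k}(t)$. For $j\ge2$, define the \emph{load}
\[
\lambda_j(t)=\frac M{64n}\sum_{i=1}^n\ \sum_{k\in\{j-1,j+1\},\ k\le T}\|P_{V_{i,k}(t)}v_k\|^2.
\]

\emph{Step 1: the law of an answer.} Process the products one at a time, and consider a product of $C_{i,j}$ with a vector. By linearity, we may replace the vector by its normalized component $y$ orthogonal to the earlier right factors of $C_{i,j}$. If this component is zero, we skip the product. Let $\Pi$ project onto the orthogonal complement of the earlier left factors. The vector $(I-\Pi)C_{i,j}y$ is already known, so only $\Pi C_{i,j}y$ is new.

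Condition on all planted vectors and on the past. The restriction of $W_{i,j}$ to the two unexplored complements still has independent Gaussian entries, independently of the other matrices. This follows by induction, because each step reveals a linear function of that restriction and leaves the orthogonal part independent. The same reasoning applies to products with $C_{i,j}^\top$. So, if $y$ lies in block $k$ and the answer lies in block $k'=k\pm1$, the new part has the conditional law of
\begin{align}\label{eq:answer}
32\sqrt{\frac nm}\ \Pi\Big(\frac{\sqrt m}{8\sqrt n}\inner{v_k}y\,v_{k'}+\xi\Big),\qquad\xi\sim N(0,I_m).
\end{align}

\emph{Step 2: a small load implies a small overlap.} Fix $j\ge2$. A player in Lemma~\ref{lem:game}, with hidden vector $v_j$, can sample all the other planted vectors and simulate \eqref{eq:answer} exactly as follows.
\begin{itemize}
\item If $j\notin\{k,k'\}$, it needs no observation.
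\item If $k'=j$, it makes an observation of type (A) with $\alpha=\frac{\sqrt M}{8\sqrt n}\inner{v_k}y$.
\item If $k=j$, it makes an observation of type (B) with the vector $\frac{\sqrt m}{8\sqrt n}y$. Given the answer $z$, it uses $zv_{k'}+(I-v_{k'}v_{k'}^\top)\xi'$ inside the parentheses, where $\xi'$ is fresh standard Gaussian noise.
\end{itemize}
For each matrix and each side, the vectors $y$ are orthonormal. Hence $\sum\alpha^2=\lambda_j(t)$ after $t$ rounds.

The player can compute $\lambda_j(t+1)$ from the queries of round $t+1$ before answering them. It stops at the first round for which this value exceeds $1$, or at the output round if that comes first. It then returns the span of all $j$th blocks so far, including those of the unanswered round.

Lemma~\ref{lem:game} applies with $q=2Q+1$. For large $C_0$, our choice of $N$ gives $2T(10\sqrt m)^qe^{-N/M^2}\le0.1$. The loads and the subspaces increase with $t$. So, with probability at least $0.9$, for all $j\ge2$ and all $t$,
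\begin{align}\label{eq:hide}
\lambda_j(t)\le1\quad\Longrightarrow\quad\|P_{V_j(t+1)}v_j\|^2\le16/M.
\end{align}

\emph{Step 3: one block per phase.} Assume \eqref{eq:hide}. Suppose that a phase begins after round $t$, and that $\lambda_k(t)\le1$ for all $k\ge j$, where $j\ge2$. For $k\ge j+1$, apply \eqref{eq:hide} to the neighbors of $k$. This gives
\[
\lambda_k(t+1)\le\frac M{64n}\cdot n\cdot2\cdot\frac{16}M=\frac12.
\]
Each further query increases any load by at most $M/(32n)$. The rest of the phase contains at most $16n/M$ queries. So at the end of the phase, $\lambda_k\le1$ for all $k\ge j+1$.

Initially, all loads vanish. After at most $T-2$ phases, we therefore still have $\lambda_T\le1$. Applying \eqref{eq:hide} to the output round gives $|\inner{v_T}{\hat x_T}|\le4\|\hat x_T\|/\sqrt M\le\|\hat x_T\|/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Work on $\mathcal G$. Write $F(x)=\frac12x^\top Ax-\inner bx+F(0)$. From \eqref{eq:F} and $\sum_jw_j^2\le H$, we get
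\[
\|A\|\le1+64M+2(4+96)=\Lambda,\qquad\|\nabla^2F_i\|\le\Lambda\sqrt n,\qquad\|b\|\le C\sqrt H.
\]
Together with $\|\nabla^2\omega\|\le A_2$, this gives the two Hessian bounds in (a).

\emph{Coercivity.} For $y\ge0$, \eqref{eq:coupling} gives $y^\top Ay\ge\frac34\|y\|^2$. Splitting a general $x$ into its positive and negative parts $x_+$ and $x_-$, we obtain
\[
x^\top Ax\ge\tfrac34\|x_+\|^2-2\Lambda\|x_+\|\|x_-\|-\Lambda\|x_-\|^2\ge\tfrac12\|x\|^2-6\Lambda^2\|x_-\|^2.
\]
We claim that
\begin{align}\label{eq:coercive}
x^\top Ax+2\omega(x)+h(x)\ge\tfrac12\|x\|^2\qquad\text{for all }x.
\end{align}
If $\psi=+\infty$ on $(-\infty,0)$, this follows from the previous display. Otherwise, for $\|x\|\ge2R$ it follows from $\omega(x)=\Lambda\|x\|^2$. For $\|x\|\le2R$, it follows from $h(x)\ge C_0R\|x_-\|\ge\frac{C_0}2\|x_-\|^2$, provided that $C_0\ge12\Lambda^2$.

By \eqref{eq:coercive} and $h\ge0$, we have $\Psi(x)\ge\Psi(0)+\frac14\|x\|^2-\|b\|\|x\|$. So a minimizer $x^*$ exists, and $\Psi(0)-\Psi^*\le\|b\|^2$. This completes (a).

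\emph{Reduction to the orthant.} Let $g=\nabla f(x)+\nu$ with $\nu\in\partial h(x)$. We have $\inner\nu x\ge h(x)$ and $\inner{\nabla\omega(x)}x\ge2\omega(x)$. So \eqref{eq:coercive} gives $\inner gx\ge\frac12\|x\|^2-\|b\|\|x\|$, and hence
\begin{align}\label{eq:radius}
\|x\|\le2(\|b\|+\|g\|).
\end{align}
Suppose that $\|g\|\le1$. For large $C_0$, we get $\|x\|<R$, so $\nabla\omega(x)=0$ and $\|\nu\|\le1+\Lambda R+\|b\|<C_0R$. Every subgradient of $\psi$ at a negative point is at most $-C_0R$, so $x\ge0$. Since $\psi$ vanishes on $[0,C_0R]$, we also have $\nu\in\mathcal N(x)$. Thus Lemma~\ref{lem:land} applies whenever $\|g\|\le1$. In particular, it applies to $x^*$.

\emph{Error bound.} We have $\|x-x^*\|\le C\sqrt H\|g\|$ for every $g\in\partial\Psi(x)$. For $\|g\|\le1$, this is Lemma~\ref{lem:land}(ii). For $\|g\|>1$, it follows from \eqref{eq:radius} applied to $x$ and to $x^*$. Now apply this bound at the point $x^+$ of Fact~\ref{fact:G}, and use $\|x^+-x\|\le\|G(x)\|$. This proves (b).

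\emph{Query bound.} Suppose that $\|G(\hat x)\|\le\theta w_T/2$. Then $\partial\Psi(\hat x^+)$ contains a vector of norm at most $\theta w_T\le1$. By Lemma~\ref{lem:land}(i), there is a $t\ge w_T$ with
\[
\|\hat x_T-tv_T\|\le w_T/20+\theta w_T/2\le t/2.
\]
Hence $\inner{v_T}{\hat x_T}\ge t/2\ge\|\hat x_T\|/3>0$. By Lemma~\ref{lem:progress}, this has probability at most $0.1$. \qed

\section{Analysis for a Fixed Regularizer (Proofs of Theorems~\ref{thm:main}--\ref{thm:rounds} and Corollary~\ref{coro})}\label{app:B}

\subsection{Embedding the Normalized Problem}

\begin{lemma}\label{lem:lift}
Let $U^\top U=I$, and suppose that $h(UU^\top x)\le h(x)$ for all $x$. Consider an instance with $L$-smooth components $\tilde f_i$, regularizer $\tilde h=h\circ U$, objective $\tilde\Psi$ and gradient mapping $\tilde G$ with stepsize $1/L$. Put $x_\perp=x-UU^\top x$ and
\[
f_i(x)=\tilde f_i(U^\top x)+\tfrac L2\|x_\perp\|^2.
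\]
Then $f_i$ is $L$-smooth, $\Psi^*=\tilde\Psi^*$, and a query to $f_i$ can be answered by one query to $\tilde f_i$. Moreover,
\[
G(x)=U\tilde G(U^\top x)+Lx_\perp.
\]
\end{lemma}
\begin{proof}
The two terms of $f_i$ act on orthogonal subspaces, and $\Psi(x)\ge\tilde\Psi(U^\top x)=\Psi(UU^\top x)$. This gives the first three claims. With $z=U^\top x$, we have $x-\nabla f(x)/L=U(z-\nabla\tilde f(z)/L)$. Also $\prox_{h/L}(Uy)=U\prox_{\tilde h/L}(y)$, because projecting onto the range of $U$ increases neither term of the proximal objective. The formula for $G$ follows.
\end{proof}

In particular, $\|G(x)\|\ge\|\tilde G(U^\top x)\|$. An error bound $\|z-z^*\|\le\mathcal E\|\tilde G(z)\|$ with $\mathcal E\ge1/L$ becomes $\|x-Uz^*\|\le\mathcal E\|G(x)\|$.

Now let $h$ satisfy Assumption~\ref{as:h}. Translate the variable, reflect it if necessary, and move an affine function from $h$ into the components. These operations preserve Assumption~\ref{as:f}, Definition~\ref{def:pl} and $\|G\|$. We may thus assume that $x^0=0$ and that, for some $r,\gamma>0$,
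\[
\phi\ge0,\qquad\phi=0\ \text{ on }[0,r],\qquad\phi(t)\ge\gamma|t|\ \text{ for }t<0.
\]
Let $U$ replace each coordinate $z(k)$ by $N'$ copies of $z(k)/\sqrt{N'}$, and pad the result with zeros up to dimension $d$. By Jensen's inequality, $h(UU^\top x)\le h(x)$. Also $\tilde h(z)=\sum_kN'\phi(z(k)/\sqrt{N'})$.

Put $\ell=L/(C_0\sqrt n)$. Given $T$, $H$, $Q$ and a length $s>0$, define
\[
\tilde f_i(z)=\ell s^2(F_i+\omega)(z/s),\qquad\psi(t)=\frac{N'}{\ell s^2}\,\phi\Big(\frac{st}{\sqrt{N'}}\Big).
\]
Then $\tilde\Psi(z)$ is $\ell s^2$ times the normalized objective at $z/s$, and $\tilde G(z)$ is $\ell s$ times the normalized gradient mapping at $z/s$. If $h$ is a constraint, then $\omega=0$. We choose the remaining parameters as follows.
\begin{itemize}
\item Take the least $R\ge C_0\sqrt H$ with $sR\ge\max\{1,\ell A_3/\rho,\dots,\ell A_p/\rho\}$. Then $\|\nabla^k\tilde f_i\|\le\ell A_k(sR)^{2-k}\le\rho$ for $3\le k\le p$.
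\item Take $N'=\lceil(C_0Rs)^2\max\{r^{-2},\ell^2\gamma^{-2}\}\rceil$. Then $\psi$ is $C_0R$-sharp. For the orthant, $N'=1$ suffices.
\item Take the least $N$ allowed by Theorem~\ref{thm:general}. The construction needs only $d\ge TMNN'$.
\end{itemize}

Apply Lemma~\ref{lem:lift} and Theorem~\ref{thm:general}. On $\mathcal G$, the resulting instance has $L$-smooth components of the form required in Assumption~\ref{as:f}, and
\begin{align}\label{eq:scaled}
\Psi(0)-\Psi^*\le C_0\ell s^2H,\qquad\nabla^2f\succeq-C_0\ell I,\qquad\|x-x^*\|\le\frac{C_0\sqrt H}\ell\|G(x)\|.
\end{align}
The last bound shows that the minimizer $x^*$ is the only stationary point. For $g\in\partial\Psi(x)$, the curvature bound, the error bound and Fact~\ref{fact:G} give
\begin{align}\label{eq:PL}
\Psi(x)-\Psi^*\le\inner g{x-x^*}+\frac{C_0\ell}2\|x-x^*\|^2\le\frac{C_0^3H}\ell\|g\|^2.
\end{align}

Finally, suppose that
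\begin{align}\label{eq:eps}
\epsilon\le\ell s\theta w_T/2.
\end{align}
Consider an algorithm with at most $Q$ queries and at most $T-2$ phases. By Theorem~\ref{thm:general}, its success probability conditional on $\mathcal G$ is at most $1/9$. So it fails on some instance in $\mathcal G$. It remains to choose $T$, $H$ and $s$.

\subsection{Proof of Theorem~\ref{thm:main}}

Set
\[
s=\frac{6\epsilon}{\theta\ell},\qquad H=T=\Big\lfloor\frac\Delta{C_0\ell s^2}\Big\rfloor=\Big\lfloor\frac{\theta^2L\Delta}{36C_0^2\sqrt n\,\epsilon^2}\Big\rfloor.
\]
Suppose first that $T\ge4$. By \eqref{eq:scaled}, the gap is at most $\Delta$ and $\nabla^2f\succeq-(L/\sqrt n)I$. Since $w_T=(1-1/T)^{T-1}\ge1/e$, condition \eqref{eq:eps} holds. Therefore every algorithm with at most
\[
Q=16n(T-2)/M\ge c\big(n+\sqrt nL\Delta\epsilon^{-2}\big)
\]
queries fails on some instance. The dimension $TMNN'$ is polynomial in the parameters. For the orthant, it is $\mathcal O(nT^2\log(nT))$.

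If $T<4$, then $\sqrt nL\Delta\epsilon^{-2}=\mathcal O(n)$, and a lower bound of order $n$ suffices. Draw $i^*\in\{1,\dots,n\}$ and $k^*\in\{1,\dots,10\}$ uniformly and independently. On $\R^{10}$, let
\[
\tilde f_i(z)=\tfrac L2\|z\|^2-2n\epsilon\,\mathbf 1_{\{i=i^*\}}z(k^*).
\]
Take $N'$ with $r\sqrt{N'}\ge2\epsilon/L$, and apply Lemma~\ref{lem:lift}. The objective is strongly convex, and the gap is $2\epsilon^2/L\le\Delta$. Also $\tilde G(z)=Lz-2\epsilon e_{k^*}$, so no point is $\epsilon$-stationary for two values of $k^*$.

Run an algorithm with at most $n/10$ queries against the components $\frac L2\|z\|^2$. It queries $i^*$ with probability at most $1/10$, and its output is correct for $k^*$ with probability at most $1/10$. Unless it queries $i^*$, this run coincides with the true one. So its success probability is at most $1/5$. \qed

\subsection{Proof of Theorem~\ref{thm:pl}}

For the lower bound, set
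\[
H=\frac{\ell\tau}{C_0^3},\qquad s^2=\frac\Delta{C_0\ell H}.
\]
The hypothesis $L\tau\ge C\sqrt n$ gives $H\ge2$. By \eqref{eq:scaled} and \eqref{eq:PL}, the instance has gap at most $\Delta$ and is $\tau$-PL. Also $(\ell s)^2=C_0^2\Delta/\tau$ and $w_T^2\ge16^{-(T-1)/H}$. Thus \eqref{eq:eps} holds for
\[
T=1+\Big\lfloor H\log_{16}\frac{\theta^2C_0^2\Delta}{4\tau\epsilon^2}\Big\rfloor.
\]
The hypothesis $\Delta\ge C\tau\epsilon^2$ gives $T-2\ge cH\log(\Delta/(\tau\epsilon^2))$. So every algorithm with at most
\[
Q=16n(T-2)/M\ge c\sqrt nL\tau\log\frac\Delta{\tau\epsilon^2}
\]
queries fails on some instance.

For the upper bound, let one stage consist of $K=\lceil320L\tau\rceil$ iterations of Prox-SpiderBoost with output $\hat x$, followed by the full proximal gradient step to $\hat x^+$. By Facts~\ref{fact:G} and~\ref{fact:boost},
\[
\E[\Psi(\hat x^+)-\Psi^*]\le4\tau\,\E\|G(\hat x)\|^2,
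\]
and the right side is at most half of the gap at the start of the stage. After $\lceil\log_2(\Delta/(\tau\epsilon^2))\rceil$ stages, the expected gap is at most $\tau\epsilon^2$. One more run of $K$ iterations gives $\E\|G(\hat x)\|^2\le\epsilon^2/8$, and Markov's inequality gives success probability at least $7/8$. Each stage costs $\mathcal O(n+\sqrt nL\tau)=\mathcal O(\sqrt nL\tau)$ queries. \qed

\subsection{Proofs of Theorem~\ref{thm:rounds} and Corollary~\ref{coro}}

For Theorem~\ref{thm:rounds}, use the two parameter choices above with $n=1$ and the given $Q$, and make all $n$ components equal to the resulting function. In the first case, the hypothesis $L\Delta\ge C\epsilon^2$ gives $T\ge4$ and $T-2\ge cL\Delta\epsilon^{-2}$. In the second case, $T-2\ge cL\tau\log(\Delta/(\tau\epsilon^2))$. An algorithm with at most $T-2$ rounds has at most $T-2$ phases, so it fails on some instance.

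For Corollary~\ref{coro}, apply Lemma~\ref{lem:lift} once more. For the group lasso, let $U$ embed into the first coordinate of each group. For the two matrix regularizers, let $U$ embed into the diagonal. In each case $h(UU^\top x)\le h(x)$, and $h\circ U$ is a multiple of the $\ell_1$ norm or the indicator of the orthant. The lemma preserves the form of the components and all three bounds in \eqref{eq:scaled}, and hence also \eqref{eq:PL}. \qed

\end{document}
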